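# State Estimation and Tracking Control of Elastically Colliding Bodies through a Single Body

Claude

*Autonomous unpublished manuscript*

**Abstract—**We consider finitely many bodies with compact configuration spaces that collide elastically. One body is fully actuated, with no bound on the force, and its position is measured. The others have no actuators or sensors, so their mutual impacts can be neither seen nor commanded directly. Under nondegeneracy assumptions on the contacts, we prove that the system without ambient forces is controllable if and only if no set of passive bodies can be placed out of reach of the rest. This condition also gives exact controllability in arbitrary time under any smooth ambient force affine in the velocity, along trajectories with controllable and observable linearizations. Every finite trajectory then extends to a periodic one that can be tracked locally by sampled output feedback. The condition holds for hard balls on a flat torus of dimension at least two, at any density. For balls in a torus or a box that satisfy it, the response of one ball determines the number, masses, radii, positions, and velocities of the others. Without ambient forces, random kicks on that ball make the gas ergodic and allow exact state estimation from almost every initial state.

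## I. Introduction

Mechanical systems with impacts are the standard examples of hybrid systems with state jumps. Their estimation and control are difficult because the plant, the observer, and the reference jump at different times. Kim, Shim, and Seo [1] address this by gluing the jump set to its image, following the hybrifold construction of [2]. Their observer does not detect the jumps, and their controller does not force them. The method needs an observer or a controller for the glued system and, for tracking, input directions that match across the jump.

Other designs have similar prerequisites. The billiard controllers and observers of [3] concern a fully actuated mass whose position is measured. The observer of [4] needs observable flows. The gluing observer of [5] assumes backward distinguishability, and the approach of [6] relies on stabilizing a linearization.

Independence from the jump times matters most when the jumps cannot be detected or forced at all. Consider a gas of hard balls in which only one ball is measured and actuated. The flow is neither observable nor controllable, and an impact between two other balls leaves no immediate trace in the output. Moreover, no gluing function matches the input directions (Remark 1). Whether estimation and tracking are possible is then the first question to settle.

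We answer it for bodies that collide elastically and satisfy Assumption 1. The only obstruction to controllability is a *hiding place*: a position of some passive bodies that the remaining bodies cannot reach (Section III). For hard balls in a torus or a box with no hiding place, we also obtain global observability and, in the absence of ambient forces, an almost global observer (Section IV). Tracking is treated in Section V. All the trajectories that we construct have finitely many impacts in finite time, none of them grazing or simultaneous.

That impacts can create observability or controllability is known in special cases. Menini and Tornambè [7] estimate the state of two mating gears. Lynch and Black [8] study the control of a batted object through recurrence, and Brogliato, Mabrouk, and Zavala Río [9] reduce accessibility of linear jugglers to constrained equations. Tests for general hybrid systems are given in [10]. The closest many-body result with impacts that we know is that of Eckmann and Jacquet [11], who control a chain of rotating scatterers by injecting particles. Particles coupled by interactions that act at a distance are treated in [12], [13]. We know of no earlier necessary and sufficient condition for arbitrarily many passive bodies that collide with one another. Such bodies can only be pushed, and at high density most of them cannot be touched by the actuated body.

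Several of our tools are classical: Krener's rank argument and the Bonnard–Lobry use of recurrence [14], the homogeneity of mechanical systems at rest [15], and the duality of controllability and observability for Hamiltonian systems [16]. The new step is Lemma 5. It takes an undetectable displacement that involves as many bodies as possible and shows that a suitable impact would spread it to one more body. This avoids any analysis of long collision sequences.

*Notation:* A subscript $i$ denotes the component belonging to body $i$. The *support* of a tangent vector $w$ is $\{i:w_i\ne0\}$. A *group* is a subset of $\{1,\dots,N\}$ containing $1$. We write $\Lambda_s(q,v):=(q,sv)$.

## II. Gluing the Impacts

### A. Standing Assumptions

Body $i\in\{1,\dots,N\}$ moves on a compact connected Riemannian manifold $M_i$ without boundary, where $\dim M_i\ge2$. The product metric on $M:=\prod_iM_i$ gives the kinetic energy $|v|^2/2$.

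There are finitely many smooth *constraints* $\gamma:M\to\mathbb R$. Each is either a *wall*, which involves one body, or a *gap* $\gamma_{jk}(q_j,q_k)$, which involves two. A pair of bodies has at most one gap. Let $Q$ be a connected component of the set where all constraints are positive, and let $X:=TQ$.

The plant is
$$
\begin{aligned}
&\dot q=v,\qquad \nabla_tv=a(q,v)+B(q)u&&\text{when }q\in Q,\\
&v^+=Rv:=v-2\langle n,v\rangle n&&\text{when }(q,v)\in\mathcal D,\\
&y=h(q_1).
\end{aligned}\tag{1}
$$
Here $h:M_1\to\mathbb R^p$ is a smooth embedding, and $B(q)u:=\operatorname{grad}(u\cdot h)$. Thus the input exerts an arbitrary force on body 1 and none on the others. The *ambient force* $a$ is smooth and affine in $v$; it may represent gravity, springs, or viscous drag.

The jump set $\mathcal D$ consists of the states with $q\in\partial Q$ at which exactly one constraint $\gamma$ vanishes and $\langle n,v\rangle<0$, where $n:=\operatorname{grad}\gamma/|\operatorname{grad}\gamma|$. A *trajectory* on $[0,T]$ is a solution, with piecewise smooth input, that begins and ends in $X$ and meets $\partial Q$ finitely many times, each time arriving in $\mathcal D$.

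**Assumption 1.** The constraints satisfy the following.

**(A1)** On $\{\gamma=0\}$, we have $\operatorname{grad}_i\gamma\neq0$ for each body $i$ that $\gamma$ involves.

**(A2)** For each gap between bodies $j$ and $k\ne1$, and each $q_k$, the vectors $\operatorname{grad}_k\gamma_{jk}(q_j,q_k)$ span $T_{q_k}M_k$ as $q_j$ ranges over any nonempty relatively open subset of $\{\gamma_{jk}(\cdot,q_k)=0\}$.

**(A3)** Fix $q\in Q$ and move only body $j$. The positions at which two different constraints vanish form a set of zero $(\dim M_j-1)$-dimensional measure. □

Condition (A2) excludes degrees of freedom on which contact has no effect, such as the spin of a frictionless ball.

**Example 1.** A *gas* consists of balls with masses $m_i>0$ and radii $\rho_i>0$ in a flat torus or a rectangular box of dimension $d\ge2$. The position $q_i$ is the center of ball $i$. On the torus we require every $\rho_j+\rho_k$ to be less than the injectivity radius. A box is regarded as part of a large torus, with flat walls.

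Each gap is a smooth function that has the sign of $\operatorname{dist}(q_j,q_k)-\rho_j-\rho_k$ and equals it near its zero set. Then (A1) is clear. An open piece of a sphere has normals that span $\mathbb R^d$, which gives (A2). Distinct spheres and hyperplanes meet in dimension at most $d-2$, which gives (A3). □

### B. Glued Flow and Experiments

As in [1], we identify $(q,v)\in\mathcal D$ with $(q,Rv)$. The flow crosses the resulting seam transversally, so variations of trajectories can be continued through impacts.

**Remark 1.** The input directions cannot be matched, even by the feedback of [1, Section IV-C]. Let $\psi$ be a gluing function. Differentiating $\psi(q,v)=\psi(q,Rv)$ in $v$ gives
$$d\psi(q,v)(0,z)=d\psi(q,Rv)(0,Rz).$$
Since $d\psi$ is injective, matching would require $R$ to preserve $T_{q_1}M_1$. By (A1), this fails at every impact between body 1 and another body. This mismatch is what carries the input to the other bodies. □

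We first work with $a=0$ and impulsive inputs. An *experiment* $e$ consists of times $0<t_1<\dots<t_L<T$ and *kicks* $b_1,\dots,b_L\in\mathbb R^p$, where $L\ge0$. At time $t_l$, the output is sampled and $B(q)b_l$ is added to the velocity. At other times $u=0$. Zero kicks are allowed. Experiments always refer to the plant with $a=0$.

The experiment is *admissible* at $x\in X$ if the motion from $x$ is a trajectory on each interval between consecutive times $0,t_1,\dots,t_L,T$. We then write $\Phi_e(x)$ for the final state and
$$Y_e(x):=(y(t_1),\dots,y(t_L)).$$
For $s>0$, let $e_s$ be the experiment with all times divided by $s$ and all kicks multiplied by $s$.

**Lemma 1.** Admissibility and the sequence of impacts persist under small changes of the state, times, and kicks. The impact times, $\Phi_e$, and $Y_e$ depend smoothly on these data. Moreover:

(i) $\Phi_e$ is injective and symplectic. At an impact, a position variation $\delta q$ is replaced by $R\,\delta q$.

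(ii) We have
$$\Phi_{e_s}\circ\Lambda_s=\Lambda_s\circ\Phi_e,\qquad Y_{e_s}\circ\Lambda_s=Y_e.\tag{2}$$
If an experiment steers $x$ to $x'$, its time reversal steers $\Lambda_{-1}x'$ to $\Lambda_{-1}x$.

(iii) $dY_e(x)$ is injective if and only if the derivative of $\Phi_e(x)$ with respect to the kicks is onto.

*Proof.* See the Appendix. ∎

An experiment satisfying the conditions in (iii) is called *informative* at $x$. If $e$ is informative at $(q,0)$, it is informative at $(q,sv)$ for small $s>0$. By (2), $e_{1/s}$ is then informative at $(q,v)$. We call this use of (2) *speeding up*.

The next lemma restores smooth inputs and ambient forces. Fix a smooth function $\varphi$ supported in $(0,1)$ with integral one.

**Lemma 2.** Let $e$ be admissible at $(q,0)$. Apply to (1), with any ambient force, the input
$$u(t)=\varepsilon^{-3}\sum_lb_l\,\varphi\big((t-\varepsilon t_l)/\varepsilon^2\big),\qquad0\le t\le\varepsilon T.$$
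Let $\Phi^\varepsilon$ give the final state, and let $Y^\varepsilon$ give the samples at the times $\varepsilon t_l$. Then $\Lambda_\varepsilon\circ\Phi^\varepsilon\circ\Lambda_\varepsilon^{-1}$ and $Y^\varepsilon\circ\Lambda_\varepsilon^{-1}$ extend to smooth functions of $(\varepsilon,b,x)$ near $(0,b,(q,0))$. At $\varepsilon=0$ they equal $\Phi_e$ and $Y_e$.

*Proof.* See the Appendix. ∎

For a group $S$, define the *slice*
$$Q_S(q):=\{q'\in Q:q'_i=q_i\text{ for }i\notin S\}$$
and its state space $X_S(q):=TQ_S(q)\subset X$. An *$S$-experiment* at $x\in X_S(q)$ is an admissible experiment in which no body outside $S$ takes part in an impact. Lemma 1 also holds for $S$-experiments on $X_S(q)$, since they are experiments on the bodies of $S$ alone. We use the term *$S$-informative* accordingly.

If $\Sigma$ is a component of $Q_S(q)$, the *billiard in $\Sigma$* is the system of the bodies in $S$, with $a=0$, in which the other bodies act as fixed walls.

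**Lemma 3.** Under Assumption 1, the points of $\overline\Sigma$ at which two constraints vanish have zero $(\dim\Sigma-1)$-dimensional measure. Each experiment is admissible for the billiard at almost every state of $T\Sigma$. Each nonempty open set $V\subset T\Sigma$ contains a state whose free billiard trajectory returns to $V$ at arbitrarily large times.

*Proof.* See the Appendix. ∎

## III. Controllability through Impacts

### A. Hiding Places

**Definition 1.** A *hiding place* is a pair $(q,S)$, with $q\in Q$ and $S\ne\{1,\dots,N\}$ a group, such that
$$\gamma_{jk}(q_j',q_k)\ge0$$
for all $q'\in Q$ and all gaps with $j\in S$ and $k\notin S$. □

Thus no position that the bodies of $S$ can take in $Q$ overlaps the places occupied by the other bodies at $q$.

A trajectory is *nondegenerate* if its linearization is controllable and observable in the following sense. Finitely many smooth input variations produce all variations of the final state. Also, finitely many output samples, taken at non-impact times, determine the variation of the initial state. A trajectory that contains a nondegenerate piece is nondegenerate.

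**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) There is no hiding place.

(b) When $a=0$, each body can be set in motion from each rest state $(q,0)\in X$.

(c) For every ambient force, all $x,x'\in X$, and every $T>0$, a smooth input steers $x$ to $x'$ in time $T$ along a nondegenerate trajectory.

In particular, when $a=0$, the plant is controllable on $X$ if and only if there is no hiding place. The proof is given in the next two subsections.

**Example 2.** A gas on a torus has no hiding place. Indeed, $Q$ is invariant under simultaneous translation of all balls, so ball 1 can be placed anywhere. Hence (c) holds in every component $Q$, for any number of balls, any masses, and any density.

A gas with equal radii in a box has no hiding place if its set of non-overlapping configurations is connected: obtain $q'$ by exchanging balls $1$ and $k$. In contrast, a small ball in a corner of a box can hide from a much larger ball 1. □

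### B. Existence of Informative Experiments

This subsection uses only (A1) and (A2).

Let $\mathcal R_S(q)$ be the closure in $X$ of the set of states reached from $(q,0)$ by $S$-experiments. Let $F_S(q)$ be its projection to $Q$. By continuity and (2), $\mathcal R_S(q)$ is invariant under $S$-experiments and under $\Lambda_s$ for $s>0$. Being closed, it is also invariant under $\Lambda_0$. Therefore
$$q'\in F_S(q)\quad\Longrightarrow\quad\mathcal R_S(q')\subset\mathcal R_S(q).\tag{3}$$

Let $\operatorname{mov}_S(q)$ be the set of bodies that have nonzero velocity at some state of $\mathcal R_S(q)$. It is a group contained in $S$. By (A1), an impact changes the velocity of each body involved. Hence $\operatorname{mov}_S(q)$ contains every body that takes part in an impact during an $S$-experiment from a state of $\mathcal R_S(q)$.

We call $S$ *active at $q$* if $\operatorname{mov}_S(q')=S$ for all $q'\in F_S(q)$. By (3), it is then active at every point of $F_S(q)$.

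**Lemma 4.** For each group $S$ and each $q\in Q$, there are $q^*\in F_S(q)$ and a group $G\subset S$ such that $G$ is active at $q^*$, $\mathcal R_G(q^*)=\mathcal R_S(q^*)$, and $\operatorname{mov}_S=G$ throughout $F_S(q^*)$.

*Proof.* Choose $q^*\in F_S(q)$ so that $G:=\operatorname{mov}_S(q^*)$ has the fewest elements. By (3), $\operatorname{mov}_S(q')=G$ for every $q'\in F_S(q^*)$. Every $S$-experiment from such a rest state $(q',0)$ is therefore a $G$-experiment. Thus $\mathcal R_G(q')=\mathcal R_S(q')$, and the claims follow. ∎

**Lemma 5.** If $S$ is active at $q$, there is an $S$-informative experiment at $(q,0)$.

*Proof.* We use induction on $|S|$. Call a vector $J\in T_xX_S(q)$ *silent* if $dY_e(x)J=0$ for every $S$-experiment $e$ at $x$.

The set of silent vectors is closed, because an $S$-experiment at $x$ is also one at nearby states. It is invariant under $d\Phi_e$, because experiments can be concatenated. By (2), it is invariant under $d\Lambda_s$ for $s>0$. Letting $s\to0$ gives
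$$(\delta q,\delta v)\text{ silent at }(q',v')\quad\Longrightarrow\quad(\delta q,0)\text{ silent at }(q',0).\tag{4}$$
When the conclusion of (4) holds, we call $\delta q$ a *silent displacement* at $q'$.

*Step 1: a displacement with largest support.* Suppose that a nonzero silent displacement $w$ exists at some $q'\in F_S(q)$. Choose $(q',w)$ so that the support $I$ of $w$ has the most elements. Sampling at arbitrarily small times shows that $1\notin I$. If $|S|=1$, this is already a contradiction.

Otherwise, put $S':=S\setminus I$ and apply Lemma 4 to $S'$ and $q'$, obtaining $q^*$ and $G\subset S'$. During an $S'$-experiment the bodies of $I$ remain at rest and untouched. Displacing them slightly changes nothing else, so $(w,0)$ is transported to $(w,0)$. By (4) and closedness, $w$ is a silent displacement throughout $F_{S'}(q')$, and in particular at $q^*$. Note that $F_{S'}(q')\subset F_S(q)$.

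*Step 2: an open family of impacts on $I$.* Since $|G|<|S|$, induction and Lemma 1(iii) give a nonempty open set $U\subset X_G(q^*)$ of states reached from $(q^*,0)$ by $G$-experiments. By (2), all states of $\Lambda_sU$, $s>0$, are reached as well.

Let $q''$ be the position of a state in $U$. Since $S$ is active, some $S$-experiment from $(q'',0)$ moves a body of $I$. Consider its first impact that involves a body $k\notin G$. All bodies outside $G$ are still at rest, so the impact is with a body $j\in G$. If $k$ belonged to $S'$, stopping just after this impact would give $k\in\operatorname{mov}_{S'}(q'')=G$. Hence $k\in I$.

The same impacts occur for all initial states in a neighborhood of $(q'',0)$ in $X_G(q^*)$. This neighborhood meets $\Lambda_sU$ for small $s$. Consequently, $G$-experiments from $(q^*,0)$ reach a nonempty open subset of $X_G(q^*)$ from which the next impact of the free motion is between $j$ and $k$. By transversality, the positions of $j$ at that impact fill a nonempty relatively open subset of $\{\gamma_{jk}(\cdot,q_k^*)=0\}$.

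*Step 3: the support grows.* By (A2), $\langle n_k,w_k\rangle\ne0$ on a nonempty open part of this subset. Apply (A2) again to that part. Since $\dim M_k\ge2$, we find an impact at which $n_k$ is also not parallel to $w_k$.

Transport $(w,0)$ from $(q^*,0)$ through this impact. Since $w_j=0$, Lemma 1(i) gives
$$\delta q^+=w-2\langle n_k,w_k\rangle\,n.$$
The $j$-component is nonzero by (A1). The $k$-component is nonzero because $n_k$ and $w_k$ are not parallel. All other components are unchanged. Stop the experiment shortly afterwards and apply (4). We obtain a silent displacement, at a point of $F_S(q)$, whose support contains $I\cup\{j\}$. This contradicts the choice of $w$.

*Step 4: a single experiment.* There is thus no nonzero silent displacement on $F_S(q)$. It follows from (4) that there is no nonzero silent vector on $\mathcal R_S(q)$, since a vector with $\delta q=0$ and $\delta v\ne0$ acquires $\delta q\ne0$ after a short flight.

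Choose an $S$-experiment $e$ at $(q,0)$ for which the kernel of $dY_e$ on $T_{(q,0)}X_S(q)$ has least dimension. If this kernel contained $J\ne0$, the vector $d\Phi_eJ$ would not be silent. Appending an experiment that detects it would reduce the kernel. Hence $e$ is $S$-informative. ∎

### C. Steering between Arbitrary States

**Lemma 6.** Suppose that Assumption 1 holds and there is no hiding place. Then any rest state can be steered to any rest state by an informative experiment.

*Proof.* Apply Lemma 4 to the group of all bodies, obtaining $q^*$ and $G$. Every admissible experiment from a state of $\mathcal R_G(q^*)$ is then a $G$-experiment.

Let $\Sigma$ be the component of $Q_G(q^*)$ containing $q^*$. Let $A\subset T\Sigma$ be the set of final states of $G$-informative experiments from $(q^*,0)$. It is nonempty by Lemma 5, open by Lemma 1(iii), and invariant under experiments. Its closure $\bar A$ in $T\Sigma$ is invariant under experiments and, by taking limits, under single kicks. A billiard trajectory from $\bar A$ never hits a body outside $G$, because the first such hit would also be an impact of the plant.

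*Step 1: backward invariance.* We claim that, for a $G$-experiment $e$ at $x\in T\Sigma$,
$$\Phi_e(x)\in\bar A\quad\Longrightarrow\quad x\in\bar A.\tag{5}$$
A kick is undone by the opposite kick, so it suffices to treat a free motion of duration $t$. Every neighborhood of $x$ contains a nonempty open set $V$ that this motion carries into $A$. By Lemma 3, some billiard trajectory from $V$ returns to $V$ after time $t$. From time $t$ on, its states between impacts lie in $A$. Thus $V$ meets $A$, which proves (5).

*Step 2: density.* Let $x=(q,v)\in\bar A$. The group $G$ is active at $q$. Lemma 5 and speeding up give a $G$-informative experiment $e$ at $x$. By the implicit function theorem, every state of $T\Sigma$ near $x$ can be steered to $\Phi_e(x)\in\bar A$ by slightly changing the kicks. By (5), these states lie in $\bar A$. Thus $\bar A$ is open and closed, and $\bar A=T\Sigma$.

*Step 3: $G$ contains every body.* Suppose not. There is no point of $\partial\Sigma$ at which the only vanishing constraint is a gap between $G$ and its complement. Otherwise, a nearby state of $T\Sigma=\bar A$ would hit a body outside $G$.

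Consider the subset of $\prod_{i\in G}M_i$ on which all constraints involving only bodies of $G$ are positive, and let $O$ be its component containing $\Sigma$. At each point of $O\cap\partial\Sigma$, a gap between $G$ and its complement vanishes, and hence at least two constraints vanish. By Lemma 3, this relatively closed set has zero $(\dim O-1)$-dimensional measure. Such a set does not disconnect $O$. Since $\Sigma$ is open and closed in $O\setminus\partial\Sigma$, we obtain $O\subset\overline\Sigma$.

The projection of the connected set $Q$ to $\prod_{i\in G}M_i$ lies in $O$. Hence $(q^*,G)$ is a hiding place, a contradiction.

*Step 4: exact steering.* We now have $\Sigma=Q=F_G(q^*)$, so the full group is active at every $q\in Q$. Steps 1 and 2, with $q$ in place of $q^*$, show that the set $A(q)$ reached from $(q,0)$ by informative experiments is open and dense in $X$.

Given $q,q'$, choose $z\in A(q)\cap\Lambda_{-1}A(q')$. Steer $(q,0)$ to $z$ by an informative experiment. Then apply the time reversal of an experiment that steers $(q',0)$ to $\Lambda_{-1}z$. ∎

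*Proof of Theorem 1.* Clearly (c) implies (b).

Assume (b), and suppose that $(q,S)$ is a hiding place. Take a trajectory from $(q,0)$ that moves a body outside $S$. Its first impact involving such a body is between some $j\in S$ and $k\notin S$, at a point $\bar q$ with $\bar q_k=q_k$. Near $\bar q$, the set $\{\gamma_{jk}>0\}$ lies in $Q$. By (A1), choose $q'_k$ near $q_k$ with $\gamma_{jk}(\bar q_j,q_k')>0$. Then choose $q'_j$ near $\bar q_j$ such that
$$\gamma_{jk}(q_j',q_k')>0>\gamma_{jk}(q_j',q_k).$$
Keeping the other components of $\bar q$ gives a point $q'\in Q$ that contradicts Definition 1. Thus (a) holds.

Assume (a), and let $x=(q,v)$ and $x'=(q',v')$. Lemma 6 gives an informative experiment, of duration $T_0$, from $(q,0)$ to $(q',0)$. By Lemma 2 and the implicit function theorem, for every small $\varepsilon>0$ the kicks can be adjusted so that
$$\Lambda_\varepsilon\circ\Phi^\varepsilon\circ\Lambda_\varepsilon^{-1}(q,\varepsilon v)=(q',\varepsilon v').$$
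This says that $\Phi^\varepsilon(x)=x'$. Both rank conditions of Lemma 1(iii) persist, so the trajectory is nondegenerate. Its duration is $\varepsilon T_0$.

We have proved (c) for all sufficiently small times, depending on $x$ and $x'$. For a general $T$, first reach $x'$ in a short time, and then fill the remaining time with equal short loops at $x'$. The input is smooth because it vanishes near the ends of each piece. ∎

## IV. State Estimation through Impacts

Theorem 1 gives observability near suitable trajectories. For hard balls, a nonlinear version of the argument in Lemma 5 gives global results.

### A. Standing Assumptions

**Assumption 2.** Each plant in this section is a gas as in Example 1 and has no hiding place. □

We compare two gases in the same torus or box, with the same $m_1$, $\rho_1$, and $h$. Their other balls may differ in number, mass, and radius. Two states are *equivalent* if their lists $(m_i,\rho_i,q_i,v_i)$ agree after relabeling the balls other than ball 1.

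At a pair of configurations, a ball is *matched* if the other gas has a ball with the same mass, radius, and center. Ball 1 may be matched only with ball 1.

### B. Distinguishing the States

**Lemma 7.** Under Assumption 2, suppose that some ball of either gas is unmatched at $(q,q')$. Then some experiment is admissible at both $(q,0)$ and $(q',0)$ and gives different samples.

*Proof.* Call a pair of configurations *confusable* if there is no such experiment. Ball 1 is matched at every confusable pair, and confusability is a closed condition in $Q\times Q'$. If $e$ is admissible at both rest states of a confusable pair, its two final configurations are again confusable. To see this, precede any further experiment by $e_s$ and let $s\to0$.

Suppose that the lemma fails. Among the confusable pairs with an unmatched ball, choose one with the fewest matched balls. Label the matched balls by a common group $S$, and let $I$ and $I'$ be the sets of unmatched balls in the two gases. By symmetry, assume $I\neq\varnothing$.

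Form an auxiliary plant with the balls of $S$, $I$, and $I'$, and with no constraints between $I$ and $I'$. It satisfies (A1) and (A2), and its $S$-experiments are $S$-experiments of both gases. Lemmas 4 and 5 give a configuration $q^*$, which represents a confusable pair, and a group $G=\operatorname{mov}_S(q^*)$. They also give a nonempty open set $U\subset X_G(q^*)$ reached from $(q^*,0)$ by $G$-experiments.

Let $q''$ be the position of a state in $U$. By Lemma 6 for the first gas, some experiment $e$ from rest at $q''$ moves a ball of $I$. It does so from all nearby states, and hence from a nonempty open set $V\subset\Lambda_sU$ for some small $s$.

In the slice $Q_G(q^*)$ of the auxiliary plant, a ball of $I$ and a ball of $I'$ may define the same contact sphere. Counting such spheres once, the proof of Lemma 3 applies. We may therefore choose a state of $V$ at which $e$ is admissible for the billiard in this slice. The resulting motion must touch a ball outside $G$, since until then it agrees with the motion of the first gas. Consider the first such contact. It is transversal and involves one ball $j\in G$ and one contact sphere.

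The sphere does not belong to a ball of $S\setminus G$, because $\operatorname{mov}_S(q^*)=G$. So it belongs either to an unmatched ball of only one gas, or to two unmatched balls with the same center and radius but different masses. A resting ball $k$ changes the velocity of $j$ by
$$-\frac{2m_k}{m_j+m_k}(v_j\cdot\nu)\nu\ne0,$$
where $\nu$ is the Euclidean unit normal. In either case, $j$ leaves with different velocities in the two gases.

Stop shortly afterwards. The experiment is admissible for both gases, so the final pair is confusable. The two copies of $j$ have separated, and by continuity no new match has formed. This contradicts the choice of the pair. ∎

**Theorem 2.** Consider two gases as above that satisfy Assumption 2, with arbitrary and possibly different ambient forces. Let $x$ and $x'$ be inequivalent states, and let $T>0$. There are a smooth input and a time $t\le T$ such that both trajectories exist on $[0,t]$ and $y(t)\ne y'(t)$.

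*Proof.* If all balls are matched, two matched balls have different velocities, and a short flight separates them. We may thus assume that some ball is unmatched. Take the experiment of Lemma 7 and apply the input of Lemma 2 to both gases. As $\varepsilon\to0$, the samples obtained from $x$ and $x'$ converge to those obtained from the two rest states, which differ. ∎

When $a=0$, Lemma 7 and speeding up show in the same way that inequivalent states are separated by an experiment admissible at both.

### C. Observer Design

The input in Theorem 2 depends on the two states. We now use an excitation that requires no knowledge of the passive balls. At the times of a Poisson process of rate one, replace $v_1$ by an independent centered Gaussian vector with covariance $m_1^{-1}\mathrm{Id}$. This is Andersen's thermostat [17] applied to a single ball. We call these times and vectors the *dither*.

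Let $a=0$, and let $\mu$ be the probability measure on $X$ with density proportional to $e^{-|v|^2/2}$. Both the free motion and the resampling preserve $\mu$. By Lemma 3, the process started from $\mu$ exists for all time almost surely.

**Theorem 3.** Consider a known gas that satisfies Assumption 2, with $a=0$ and the above dither.

(i) The stationary process with law $\mu$ is ergodic.

(ii) There is a causal observer, using only the output and the dither, with the following property. For almost every initial state, almost surely, its estimate $\hat x(t)$ is equivalent to $x(t)$ for all sufficiently large $t$.

*Proof.* By Lemma 6 and speeding up, every state has an informative experiment. Any experiment admissible at a state is realized by some dither. A set of dithers of positive probability realizes nearby experiments from all nearby states.

(i) Fix $x$ and an informative experiment at $x$, of duration $T$. By the chain rule, the final state is a submersive function of the resampled velocities. This persists for nearby initial states and kick times. Hence there are a neighborhood $U$ of $x$, a nonempty open set $V$, and $c>0$ such that the transition kernel satisfies
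$$P_T(x',\cdot)\ge c\,\mu(\cdot\cap V)\qquad\text{for all }x'\in U.$$
If an invariant set and its complement both met $U$ in positive measure, both would contain almost all of $V$. So the indicator of an invariant set is locally constant almost everywhere. Since $X$ is connected, it is constant almost everywhere.

(ii) We proceed in three steps.

*Step 1: uniform separation.* For each compact $K\subset X$ there is $\eta>0$ such that each of the following events has probability at least $\eta$:

- two given inequivalent states of $K$, driven by the same dither, produce different outputs;
- a given state of $K$ is, for some $t$, isolated among the states that produce the same output on $[0,t]$.

By compactness, it suffices to prove this near a fixed pair $(x_0,x_0')$. Two copies receive the same kicks as long as their outputs agree. If $x_0$ and $x_0'$ are inequivalent, use an experiment that separates them; all nearby experiments separate all nearby pairs. If they are equivalent, relabel so that they are equal and use an informative experiment $e$. For all $e'$ near $e$, the map $Y_{e'}$ is injective on a fixed neighborhood of $x_0$. This also gives the bound for the second event.

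*Step 2: the conditional law acquires an atom.* Let $x_0$ have law $\mu$. Let $E_t$ be the set of initial states that give the observed output on $[0,t]$ under the actual dither. Let $\pi_t$ be the conditional law of $x_0$ given the dither and the output up to time $t$. It is concentrated on $E_t$.

By stationarity, the process almost surely visits some compact set at infinitely many integer times. Step 1 and Lévy's zero–one law show that the second event occurs, almost surely, for the state at some integer time $n$. All states of $E_n$ receive the same kicks up to time $n$, so they are carried to time $n$ by one continuous injective map. Thus $x_0$ is isolated in $E_t$ for some integer $t$.

The set $E_t$ has only countably many isolated points. The conditional probability that $x_0$ is an isolated point of zero $\pi_t$-mass is therefore zero. Hence, almost surely, $\pi_t(\{x_0\})>0$ for some integer $t$.

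*Step 3: the other candidates disappear.* Fix an integer $t$. Draw $x_0'$ from $\pi_t$, conditionally independently of $x_0$ and of the future dither. Drive both states by the same dither. Each of the two processes is stationary with law $\mu$, and the pair is Markov after time $t$. For compact $K$, the pair lies in $K\times K$ at infinitely many integer times with probability at least $1-2\mu(X\setminus K)$.

As long as their outputs agree, inequivalent states remain inequivalent, because they undergo the same injective maps. Step 1 and Lévy's law show that, almost surely, either the outputs eventually differ or $x_0'$ lies in the equivalence class $[x_0]$. Consequently $\pi_t(E_s)\downarrow\pi_t([x_0])$ as $s\to\infty$, almost surely for every integer $t$.

For the time $t$ found in Step 2, Bayes' rule now gives, along integers $s\to\infty$,
$$\pi_s([x_0])=\frac{\pi_t([x_0])}{\pi_t(E_s)}\longrightarrow1.$$
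At each integer time $s$, the observer selects the class of $\pi_s$-mass greater than $1/2$, if there is one, and simulates the plant from it under the known dither. Otherwise it returns an arbitrary state. It eventually selects $[x_0]$ at every step. Finally, $\mu$ and Lebesgue measure have the same null sets. ∎

**Remark 2.** Ergodicity produced by one randomized particle was proved for linear Hamiltonian systems in [18]. For deterministic hard balls, see [19], [20]. Theorem 3(i) uses none of the hyperbolic theory in those works and makes no claim about the deterministic flow. □

## V. Tracking Control through Impacts

Suppose that Assumption 1 holds and there is no hiding place. If the initial state is known, Theorem 1 gives exact tracking of any reference trajectory $r$. One steers the plant to $r(T)$ at any non-impact time $T>0$ and then applies the reference input.

Robust tracking requires more of the reference. For instance, if $a=0$ and body 1 stays away from all other bodies, small errors in those bodies can be neither seen nor corrected. The next theorem shows that any finite trajectory can be completed to a reference without this defect. Distances refer to a fixed Riemannian metric on $TM$.

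**Theorem 4.** Suppose that Assumption 1 holds and there is no hiding place. Let the ambient force be arbitrary, let $r$ be a trajectory on $[0,T_1]$, and let $T>T_1$. Then $r$ extends to a $T$-periodic trajectory for which there are constants $C,\delta_0>0$ and a controller, using finitely many output samples per period, with the following property.

If $\operatorname{dist}(x(0),r(0))\le\delta_0$ and the measurement errors are at most $\delta\le\delta_0$, the closed-loop trajectory exists for all time, and
$$\operatorname{dist}(x(t),r(t))\le C\delta\tag{6}$$
for all $t\ge2T$ whose distance from every jump time of $r$ exceeds $C\delta$. For $t<2T$, the same holds with $\delta$ replaced by $\delta+\operatorname{dist}(x(0),r(0))$.

*Proof.* By Theorem 1, join $r(T_1)$ to $r_0:=r(0)$ by a nondegenerate trajectory of duration $T-T_1$. Extend the trajectory and its input $u_r$ periodically. Nondegeneracy supplies input variations $\beta_i$ and sampling times.

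Let $P(x,c)$ and $Y(x,c)$ be the final state and the samples over one period under the input $u_r+\sum_ic_i\beta_i$. By transversality, these maps are smooth near $(r_0,0)$. There $\partial_cP$ is onto and $\partial_xY$ is injective. The implicit function theorem gives smooth maps $\kappa$ and $\chi$, defined near $r_0$ and $(Y(r_0,0),0)$ respectively, such that
$$\kappa(r_0)=0,\qquad P(x,\kappa(x))=r_0,\qquad\chi(Y(x,c),c)=x.$$

Let $\tilde Y_k$ be the measured samples in period $k$. Use the controller
$$c_k=\kappa(\hat x_k),\qquad\hat x_{k+1}=P\big(\chi(\tilde Y_k,c_k),c_k\big),\qquad\hat x_0=r_0.$$
Put $x_k:=x(kT)$. In coordinates near $r_0$, there is a constant $C_1$ such that
$$|\hat x_{k+1}-x_{k+1}|\le C_1\delta$$
and
$$|x_{k+1}-r_0|=|P(x_k,c_k)-P(\hat x_k,c_k)|\le C_1|x_k-\hat x_k|.$$
For small $\delta_0$, induction keeps all arguments in the domains of these maps. For $k\ge2$, both $|x_k-r_0|$ and $|c_k|$ are $O(\delta)$. For $k=0,1$, they are $O(\delta+|x_0-r_0|)$.

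Within a period, the impact times and the arcs between them depend smoothly on $(x_k,c_k)$. This gives (6) and the estimate for $t<2T$. ∎

The controller uses no information about the actual jump times. With exact measurements, tracking is exact after two periods.

## VI. A Remark

These results establish what is possible, but they give no bounds on the forces, the number of impacts, or the neighborhood in Theorem 4. The observer of Theorem 3 stores a conditional distribution, and we do not claim that it can be computed efficiently. Elasticity is used in the symplectic duality, in time reversal, and in recurrence. We do not know whether the absence of hiding places still implies controllability when the restitution coefficient is less than one.

## Appendix

*Proof of Lemma 1:* Each impact is transversal and involves one constraint. Persistence and smooth dependence therefore follow from the implicit function theorem, applied to the finitely many impact times. Statement (ii) holds separately for flights, impacts, and kicks. Reversibility also gives injectivity.

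Identify $TM$ with $T^*M$ by the metric, and let $\omega$ be the canonical symplectic form. Flights are Hamiltonian, and kicks are fiber translations by exact one-forms. Over $\{\gamma=0\}$, an impact preserves the energy and the one-form $\langle v,dq\rangle$, because $v^+-v^-$ is normal to that hypersurface. Hence $\Phi_e$ is symplectic.

A variation changes the impact time by $\delta\tau=-\langle n,\delta q^-\rangle/\langle n,v^-\rangle$. Thus
$$\delta q^+=\delta q^-+(v^--v^+)\delta\tau=R\,\delta q^-,$$
which completes (i).

A variation $\beta_l$ of the $l$th kick creates the vertical vector $(0,B\beta_l)$ at time $t_l$. Since the later maps preserve $\omega$,
$$\omega\big(d\Phi_eJ,\ \partial_b\Phi_e\,\beta\big)=\sum_l\langle\delta q(t_l),B\beta_l\rangle=\beta\cdot dY_eJ,$$
where $\delta q(t)$ is the position variation generated by $J$. Nondegeneracy of $\omega$ gives (iii). ∎

*Proof of Lemma 2:* Write $a(q,v)=a_0(q)+a_1(q)v$. With time $s=t/\varepsilon$ and velocity $\tilde v=\varepsilon v$, the flow becomes
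$$\nabla_s\tilde v=\varepsilon^2a_0+\varepsilon a_1\tilde v+\varepsilon^{-1}\sum_lBb_l\,\varphi\big((s-t_l)/\varepsilon\big),$$
and the impact law is unchanged. During the $l$th pulse, use the time $\theta=(s-t_l)/\varepsilon\in[0,1]$. Then
$$\frac{dq}{d\theta}=\varepsilon\tilde v,\qquad\nabla_\theta\tilde v=\varepsilon^3a_0+\varepsilon^2a_1\tilde v+Bb_l\,\varphi(\theta).$$
These equations are smooth in $\varepsilon$, and at $\varepsilon=0$ their time-one map is the kick. For small $\varepsilon$, no impact occurs during a pulse. Between pulses, the equations and the durations are smooth in $\varepsilon$, and the impacts are transversal. Composing these finitely many maps proves the lemma. ∎

*Proof of Lemma 3:* Consider two constraints that are not constant on the slice. If they involve different sets of bodies of $S$, their differentials are independent at common zeros by (A1). If they involve the same set, it consists of one body, because a pair has at most one gap. In that case (A3) and Fubini's theorem apply. This proves the first claim.

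It follows that, in each hypersurface $\{\gamma=0\}$ of the state space, the states that are tangent or lie over a multiple contact form a null set. Its saturation by the smooth geodesic flow is null in the state space. The billiard maps at rational times are local diffeomorphisms on their domains. Hence almost no trajectory reaches such a state after finitely many impacts.

On $\{|v|\le c\}$, the map from one impact to the next is injective and preserves the finite flux measure induced by Liouville measure; see [21, Chapter 6]. Consider the impacts followed by infinitely many flights of finite total duration. The remaining duration is positive and tends to zero along each orbit. Poincaré recurrence, applied to the sets where it exceeds $1/k$, shows that these impacts form a null set.

The billiard is therefore defined for all time almost everywhere. The states that have an impact at a prescribed time form a null set, and kicks are diffeomorphisms. So each experiment is admissible almost everywhere. Finally, the billiard preserves Liouville measure, which is finite on $\{|v|\le c\}$. Poincaré recurrence gives the last claim. ∎
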